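\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{A short proof of a source identifiability theorem for the graph wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation on a finite network, with given initial data, forced at one unknown node by an unknown signal. Caputo, Hamdi and Knippel gave conditions under which the records at two nodes determine both the node and the signal. We prove their theorem by a dimension count on the space spanned by the difference of two trajectories. We use only two assumptions: the signal is a nonzero $L^2$ function, and the minors of a shifted Laplacian obtained by deleting the two observed columns and any two rows are nonzero. The proof needs no eigenvector expansion, unique continuation lemma, adjoint problem or Titchmarsh theorem.
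\end{abstract}

\section{Introduction}

Small oscillations of a power grid or of a network of pipes can be described by a wave equation whose spatial operator is the Laplacian matrix of a graph. A faulty component then appears as a forcing term at a single node. The inverse source problem asks for this node, and for the signal it emits, when the state is recorded only at a few nodes and for a finite time.

Caputo, Hamdi and Knippel \cite[Theorem 4.3]{CHK} showed that two observation nodes suffice, under spectral assumptions, assumptions on the signal and a condition on minors. These are recalled in Corollary \ref{original} below. Their proof has three stages. First, a unique continuation lemma, obtained by eigenvector expansion, analytic continuation and long-time averaging, determines the final state. Next, an adjoint problem turns the equation into a linear system that locates the source. Finally, the records are written as convolutions of the signal with explicit kernels, one kernel is shown to be nonzero almost everywhere, and Titchmarsh's theorem \cite{Titchmarsh} determines the signal.

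We know of no other written proof of this theorem, although several authors have studied related questions. Caputo and Hamdi \cite{CH} allow damping, multiple eigenvalues and several disturbances. They prove identifiability for strategic and dominantly absorbent observation sets, which contain at least half of the nodes. Kahl, Weber and Kschischo \cite{KWK} study the localization of sparse inputs by means of node-disjoint paths. Sun \cite{Sun} gives a rank criterion for locating a forcing of a single frequency. The theorem can also be approached through general theories: the invertibility of linear systems \cite{SM}, or differential-algebraic equations with a regular matrix pencil. The latter are usually solved with the Weierstrass form \cite{Gantmacher}, the Drazin inverse \cite{CMR} or Wong's sequences of subspaces \cite{Wong,BIT}.

Here we give a direct proof that yields the node and the signal together. If two sources produce the same records, the condition on minors shows that the difference $X$ of the two states satisfies $X=C(\ddot X+\mu X)$ for a constant matrix $C$ and a number $\mu$. By a dimension count, $C$ is invertible on the span of the values of $X$. Hence $X$ solves a homogeneous linear differential equation with zero initial data, and so vanishes.

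The ingredients have earlier sources. Deleting the two observed columns and the two forced rows is the idea of \cite{CHK}. Multiplying a regular pencil by its inverse at one point is standard \cite{Gantmacher,CMR}. Considering the smallest subspace that contains a trajectory comes from the geometric control theory of Basile and Marro \cite{BM}. Our contribution is to observe that, combined, they prove the whole theorem in a few lines, without a normal form and with fewer hypotheses.

Section 2 fixes the notation, and the complete proof is in section 3.1. The rest is supplementary: section 3.2 shows that the condition on minors is necessary if every nonzero admissible source is to be identified, section 4 checks it on two examples, and section 5 concludes.

\section{Mathematical model and notation}

Let $\Delta$ be the Laplacian matrix of a graph on the nodes $1,\dots,N$, with the sign that makes it negative semi-definite. Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. As in \cite{CHK}, the final time $T>0$ and the initial data $a,b\in\R^N$ are fixed. A {\it source} is a pair $(\lambda,S)$ with signal $\lambda\in L^2(0,T)$ and position $S\in\{e_1,\dots,e_N\}$. It is {\it admissible} if $\lambda$ vanishes on $(T^0,T)$ for some $T^0\in(0,T)$. The state $X=(x_1,\dots,x_N)^{\top}$ generated by a source is the unique solution in $H^2(0,T;\R^N)\subset C^1([0,T];\R^N)$ of
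\begin{equation}
\left\{
\begin{array}{l}
\ddot X-\Delta X=\lambda S\quad\mbox{in } (0,T),\\
X(0)=a,\qquad \dot X(0)=b .
\end{array}
\right.
\label{wave}
\end{equation}
We fix two distinct observation nodes $i,j$ and denote the records by
\[
M[\lambda,S]=\big(x_i(t),x_j(t)\big)_{0<t<T}.
\]

For an $N\times N$ matrix $A$ and two distinct nodes $p,q$, we write $A^{ij}_{pq}$ for the matrix left when the columns $i,j$ and the rows $p,q$ are deleted. The pairs $\{i,j\}$ and $\{p,q\}$ may overlap. When $N=2$, the empty matrix counts as invertible.

\begin{definition}
Let $\mu\in\R$. Condition $(H_\mu)$ holds if $(\Delta+\mu I)^{ij}_{pq}$ is invertible for all $p\ne q$.
\end{definition}

\section{Identifiability}

\subsection{Uniqueness of the source}

We first prove uniqueness under $(H_\mu)$, and then read off the theorem of \cite{CHK} as a special case.

\begin{theorem}
\label{main}
Assume that $(H_\mu)$ holds for some $\mu\in\R$. Let $(\lambda^{(1)},S^{(1)})$ and $(\lambda^{(2)},S^{(2)})$ be two sources, with $\lambda^{(1)}\ne0$ in $L^2(0,T)$. Then
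\[
M[\lambda^{(1)},S^{(1)}]=M[\lambda^{(2)},S^{(2)}]
\quad\Longrightarrow\quad
S^{(1)}=S^{(2)}\ \mbox{ and }\ \lambda^{(1)}=\lambda^{(2)} .
\]
\end{theorem}

\noindent{\bf Proof.}
Put $A=\Delta+\mu I$. The difference $X=X^{(2)}-X^{(1)}$ of the two states satisfies $X(0)=\dot X(0)=0$, $x_i=x_j=0$ and, almost everywhere,
\begin{equation}
\ddot X+\mu X=AX+\lambda^{(2)}S^{(2)}-\lambda^{(1)}S^{(1)} .
\label{difference}
\end{equation}

Choose $p\ne q$ such that $S^{(1)},S^{(2)}\in\{e_p,e_q\}$. Let $C:\R^N\to\R^N$ be the linear map that deletes the entries $p,q$ of a vector, multiplies the result by $(A^{ij}_{pq})^{-1}$, and inserts zeros in the positions $i,j$. By construction $Ce_p=Ce_q=0$, and $CAu=u$ whenever $u_i=u_j=0$. Applying $C$ to (\ref{difference}) therefore gives
\begin{equation}
C(\ddot X+\mu X)=X .
\label{implicit}
\end{equation}

Let $V\subset\R^N$ be the span of the vectors $X(t)$, $0\le t\le T$. Since $X$ takes its values in the subspace $V$, so do its derivatives. Thus (\ref{implicit}) gives $X(t)\in CV$ for almost every $t$, and by continuity for every $t$. Hence
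\[
V\subset CV .
\]
As $\dim CV\le\dim V$, it follows that $CV=V$, so $C$ restricts to a bijection $C_V$ of $V$. Equation (\ref{implicit}) now reads
\[
\ddot X=(C_V^{-1}-\mu I)X .
\]
This is a homogeneous linear differential equation in $V$ with zero initial data, so $X=0$. Then (\ref{difference}) gives $\lambda^{(1)}S^{(1)}=\lambda^{(2)}S^{(2)}$. Since $\lambda^{(1)}\ne0$, the basis vectors $S^{(1)}$ and $S^{(2)}$ are equal, and so are the signals. \hfill$\blacksquare$

\begin{corollary}[{\cite[Theorem 4.3]{CHK}}]
\label{original}
Suppose that the eigenvalues of $\Delta$ are simple. Let $m\ge1$ be an integer, and put $\mu_m=(m\pi/T)^2$ and $\varphi_m(t)=\sqrt{2/T}\,\sin(m\pi t/T)$. Let $(\lambda,S)$ be an admissible source, and assume that
\begin{enumerate}
\item $\{i,j\}$ is strategic, that is, no eigenvector of $\Delta$ vanishes at both $i$ and $j$;
\item $\int_0^T\lambda\varphi_m\,dt\ne0$;
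\item $(H_{\mu_m})$ holds.
\end{enumerate}
Then no other admissible source has the records $M[\lambda,S]$.
\end{corollary}

\noindent{\bf Proof.}
The second assumption gives $\lambda\ne0$. Apply Theorem \ref{main} with $\mu=\mu_m$. \hfill$\blacksquare$

\begin{remark}
We did not use the simplicity of the eigenvalues, the strategic property, or the vanishing of the signals near $T$. In fact the proof of Theorem \ref{main} is valid for any real matrix $\Delta$ that satisfies $(H_\mu)$.
\end{remark}

\begin{remark}
The usual treatment of an equation such as (\ref{implicit}) first splits $\R^N$ into a part where $C$ is invertible and a part where $C$ is nilpotent. It then solves the two parts separately, the second by repeated differentiation \cite{Gantmacher,CMR,BIT}. Working in $V$ removes both the splitting and the nilpotent case.
\end{remark}

\subsection{Choice of the observation nodes}

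The condition on minors describes exactly the pairs $\{i,j\}$ that identify every nonzero admissible source. This is a form of the classical fact that a square singular pencil gives non-uniqueness \cite{Gantmacher}, and we include the short argument.

\begin{proposition}
\label{sharp}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Each admissible source with nonzero signal is determined by its records among admissible sources.
\item[(b)] $(H_\mu)$ holds for all but finitely many $\mu\in\R$.
\item[(c)] $(H_\mu)$ holds for some $\mu\in\R$.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof.}
Clearly (b) implies (c), and (c) implies (a) by Theorem \ref{main}. Suppose that (b) fails. Then, for some $p\ne q$, the polynomial $\det(\Delta+zI)^{ij}_{pq}$ has infinitely many roots, so it is zero. Take a nonzero kernel vector of this submatrix over the field $\R(z)$, clear its denominators and insert zeros in the positions $i,j$. We obtain a nonzero $U\in\R[z]^N$ and polynomials $f,g$ such that
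\[
U_i=U_j=0,\qquad -(\Delta+zI)U(z)=f(z)e_p-g(z)e_q .
\]
Since $\Delta+zI$ is invertible over $\R(z)$, the polynomials $f,g$ are not both zero. By symmetry we may assume $f\ne0$.

Choose a nonzero $\psi\in C_c^\infty(0,T)$, and put $L=-d^2/dt^2$ and $X=U(L)\psi$. Then $X$ has zero initial data, $x_i=x_j=0$, and
\[
\ddot X-\Delta X=\big(f(L)\psi\big)e_p-\big(g(L)\psi\big)e_q .
\]
Hence the distinct admissible sources $(f(L)\psi,e_p)$ and $(g(L)\psi,e_q)$ have the same records. Moreover $f(L)\psi\ne0$, because a solution of $f(L)\psi=0$ that vanishes near $t=0$ vanishes identically. Thus (a) fails. \hfill$\blacksquare$

\section{Examples}

Theorem \ref{main} lets us choose $\mu$ independently of $T$ and of the signal. In both examples we take $\mu=0$.

\subsection{A graph with five nodes}

The numerical experiments of \cite{CHK} use the observation nodes $1,2$ and the matrix
\[
\Delta=
\begin{pmatrix}
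-2&0&0&1&1\\
0&-3&1&1&1\\
0&1&-2&1&0\\
1&1&1&-4&1\\
1&1&0&1&-3
\end{pmatrix}.
\]
The ten $3\times3$ minors of its last three columns are as follows.
\begin{center}
\begin{tabular}{|l|cccccccccc|}
\hline
rows kept&123&124&125&134&135&145&234&235&245&345\\
\hline
minor&$1$&$-5$&$4$&$9$&$-8$&$4$&$10$&$-11$&$15$&$-19$\\
\hline
\end{tabular}
\end{center}
So $(H_0)$ holds, and for every $T>0$ the two records determine any source with nonzero signal.

\subsection{Cycles}

Consider a cycle with $N\ge3$ nodes, observed at two adjacent nodes $i,j$. Suppose that $u_i=u_j=0$ and that $\Delta u$ vanishes outside two distinct nodes $p,q$. Then $u$ is affine along each of the two arcs from $p$ to $q$. One arc contains the edge $ij$, so $u$ vanishes on that arc, including at $p$ and $q$. It therefore vanishes on the other arc too. Thus $(H_0)$ holds and Theorem \ref{main} applies. Corollary \ref{original} does not cover this case, since the Laplacian of a cycle has a double eigenvalue.

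\section{Conclusion}

The identifiability theorem of \cite{CHK} follows from two elementary facts: a linear map does not increase dimension, and a homogeneous linear differential equation with zero initial data has only the zero solution. For given initial data and a nonzero signal, the condition on minors is the only hypothesis needed. The argument concerns uniqueness from exact records; for reconstruction methods and their behaviour under noise we refer to \cite{CHK,CH}.

\end{document}
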